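# OPTIMAL POLYNOMIAL INTERPOLATION OF SMOOTH REGRESSION FUNCTIONS: ASYMPTOTICS OF THE SUPREMUM NORM ERROR

Claude

*Autonomous unpublished manuscript*

Functions on $[-1,1]$ with $|f^{(r)}|\le1$, for a fixed integer $r\ge1$, are interpolated by polynomials at $k$ freely chosen nodes. The least worst-case error is shown to be $(2K_r/\pi)k^{-r}(\log k-\frac12\log\log k+O(1))$, with $K_r$ the Favard constant. Chebyshev and expanded Chebyshev points miss the second term. For $n$ observations with independent standard normal errors, divided equally among the nodes, the least maximal risk of interpolation is determined up to a factor $1+o(1)$. It exceeds the optimal nonparametric rate by a factor of order $(\log n)^{1/(2r+1)}$. Unequal division can change only the constant.

*Key words and phrases.* Nonparametric regression, supremum norm, optimal nodes, Favard constant, Bernstein inequality.

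## 1. Introduction

Fabian (1988) estimates a regression function by dividing $n$ observations equally among $k$ nodes and passing a polynomial through the $k$ averages. He uses the expanded Chebyshev points because their Lebesgue constant is almost the least possible [Brutman (1978)]. For functions with a bounded $r$th derivative, his bound for the supremum norm error is of order $(\log n)(\log n/n)^{r/(2r+1)}$. This is $\log n$ times the optimal rate [Halász (1978), Stone (1982); for exact constants see Korostelev (1993) and Donoho (1994)].

The Lebesgue constant measures the response of interpolation to the worst bounded data. Here the data are a smooth function plus independent errors. We ask which nodes are best for such data, and how much is really lost by interpolating.

First suppose there are no errors. Fix an integer $r\ge1$, and let $\Delta(X)$ be the largest error of interpolation at the nodes $X$ over all $f$ on $[-1,1]$ with $|f^{(r)}|\le1$. We prove that

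$$\inf_{|X|=k}\Delta(X)=\frac{2K_r}{\pi k^r}\Big(\log k-\tfrac12\log\log k+O(1)\Big).\tag{1.1}$$

The zeros of $T_k+(1-(\log k)^{-1/2})T_{k-2}$ attain the right-hand side, where $T_k$ is the Chebyshev polynomial. For Chebyshev and expanded Chebyshev points the expression in parentheses is $\log k+O(1)$. Their distance from the optimum, which is bounded for the Lebesgue constant, is thus unbounded on the corresponding scale for smooth functions.

Now add independent standard normal errors and let $|f^{(r)}|\le M$. We prove that the maximal expected error, minimized over $k$ and over all nodes with equal replication, is asymptotic to

$$\frac{2r+1}{r+1}\Big(\frac{r+1}{4r}\Big)^{r/(2r+1)}\left[\frac{2K_rM}{\pi}\Big(\frac2n\Big)^r\Big(\frac{\log n}{2r+1}\Big)^{r+1}\right]^{1/(2r+1)}.\tag{1.2}$$

The expanded Chebyshev points attain (1.2), but with $k$ of order $(n\log n)^{1/(2r+1)}$ rather than Fabian's $(n/\log n)^{1/(2r+1)}$. The constant is not obtained by adding the largest bias to the largest random error. A single function can have nearly maximal bias at only a few places, and the random error is unlikely to be extreme there.

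The closest earlier results concern the Lebesgue constant, which corresponds to $r=0$. After work of Faber and Bernstein, Erdős (1961) showed that its minimum is $(2/\pi)\log k+O(1)$. Vértesi (1990) found the constant term, and Tao (2026) proved Erdős's lower bound on every subinterval. These results do not give lower bounds for smooth functions, whose behavior is not determined by Lebesgue constants [Erdős and Turán (1955); see Szabados and Vértesi (1990) for later work]. The constant $2K_r/\pi$ occurs in Nikol'skii's (1945) formula for equidistant trigonometric interpolation. For arbitrary nodes we have not found even the first term of (1.1) in the literature. For noisy data at Chebyshev points, Matsuda and Nakatsukasa (2024) give upper bounds for a truncated interpolant.

Like Bernstein, Erdős and Tao, we examine the error near a maximum of the nodal polynomial, localized by a multiplier. Bernstein's inequality, the usual tool at that point, would give $1$ in place of $K_r$. We replace it by an inequality for compositions, Theorem 3.3, which appears to be new.

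Section 2 collects facts from approximation theory, and Section 3 proves the composition inequality. Section 4 bounds the bias and the variance from below at one and the same point. Section 5 proves (1.1). Section 6 finds the risk for a given $k$. Section 7 derives (1.2) and shows that unequal replication can gain at most a specified constant factor.

## 2. Preliminaries from approximation theory

**2.1.** *Notation.* The integer $r\ge1$ is fixed. The letters $C,c$ denote positive constants that depend only on $r$ and may change from line to line. We write $L=\log k$ and take $k$ sufficiently large unless stated otherwise.

The supremum norm is $\|\ \|$, and $\mathscr P_k$ is the set of polynomials of degree less than $k$. The class $B^{(r)}(M)$ consists of the functions on $[-1,1]$ with $f^{(r-1)}$ absolutely continuous and $|f^{(r)}|\le M$ almost everywhere. Results for $[0,1]$ follow on replacing $M$ by $2^{-r}M$.

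For a set $X=\{x_1,\dots,x_k\}$ of distinct nodes in $[-1,1]$, let $\omega$ be a real polynomial of degree $k$ vanishing on $X$. Set

$$l_j(x)=\frac{\omega(x)}{\omega'(x_j)(x-x_j)},\qquad \mathscr If=\sum_jf(x_j)l_j,\qquad \Delta(X)=\sup_{f\in B^{(r)}(1)}\|f-\mathscr If\|.$$

Finally,

$$K_r=\frac4\pi\sum_{i=0}^\infty\frac{(-1)^{i(r+1)}}{(2i+1)^{r+1}},\qquad \gamma=\frac{2K_r}\pi .$$

**2.2.** *Chebyshev points.* Let $X^C$ consist of the points $\cos\theta_j$ with $\theta_j=(2j-1)\pi/(2k)$. For these nodes it is classical that $\sum|l_j|\le(2/\pi)L+1$ and

$$l_j(\cos\theta)=\frac{(-1)^{j-1}\cos k\theta\,\sin\theta_j}{k(\cos\theta-\cos\theta_j)},\qquad \sum_jl_j^2(\cos\theta)=1-\frac1{2k}+\frac{\sin(2k-1)\theta}{2k\sin\theta}\le2.\tag{2.2.1}$$

We shall also use the identity

$$\frac{\sin\alpha}{\cos\theta-\cos\alpha}=\frac12\cot\frac{\alpha-\theta}2+\frac12\cot\frac{\alpha+\theta}2.\tag{2.2.2}$$

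The expanded Chebyshev points are $X^E=\lambda X^C$, where $\lambda=1/\cos(\pi/2k)=1+O(k^{-2})$. Any $f\in B^{(r)}(M)$ extends to $[-\lambda,\lambda]$ with the same bound on $f^{(r)}$. Interpolating $f$ at $X^E$ then amounts to interpolating $f(\lambda\,\cdot)\in B^{(r)}(\lambda^rM)$ at $X^C$. In particular, the worst error of $X^E$ at $\lambda y$ is $\lambda^r$ times that of $X^C$ at $y$.

The next lemma is a weak form of estimates of Timan (1963) and Trigub (1993). It has a short direct proof.

**2.3 LEMMA.** *Let $W(x)=1+x^2/2$. For every $f\in B^{(r)}(1)$ there is a $p\in\mathscr P_k$ with*

$$|f(x)-p(x)|\le K_rk^{-r}(1+CL/k)/W(x)\quad\text{on }[-1,1].$$

PROOF. Let $D_r$ be the Bernoulli kernel, so that $g-D_r*g^{(r)}$ is constant for $2\pi$-periodic $g$. The Favard–Akhiezer–Krein theorem says that, for bounded periodic $a$, the function $D_r*a$ is within $K_r\|a\|m^{-r}$ of a trigonometric polynomial of degree less than $m$ [DeVore and Lorentz (1993), Chapter 7].

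We may assume $f^{(i)}(0)=0$ for $i<r$, so that $|f^{(i)}|\le1$ for $i\le r$. For $g(\theta)=(Wf)(\cos\theta)$ we have $g^{(r)}=a_1+a_2$, where

$$a_1=W(\cos\theta)(-\sin\theta)^rf^{(r)}(\cos\theta),\qquad \|a_1\|\le1,$$

and $a_2$ is Lipschitz with constant $C$. Apply the theorem to $D_r*a_1$ and to $D_r*a_2=D_{r+1}*a_2'$, and take even parts. With $\nu=\lceil2(r+1)L\rceil$, this gives a $P\in\mathscr P_{k-2\nu}$ such that $\|Wf-P\|\le K_rk^{-r}(1+CL/k)$. The polynomial $p=P\sum_{i<\nu}(-x^2/2)^i$ is within $Ck^{-r-1}$ of $P/W$. □

**2.4.** *Growth off the interval.* Let $G(z)=|\operatorname{Im}\arccos z|$. A polynomial $P$ of degree $N$ satisfies Bernstein's bound $|P(z)|\le\|P\|e^{NG(z)}$, and $|T_N(z)|\ge\sinh NG(z)$. For $|x|\le1/2$ and $0<t\le1$,

$$G(x+it)\ge t-t^3/6,\qquad G(x+it)=t(1-x^2)^{-1/2}+O(t^2).\tag{2.4.1}$$

If all zeros of $P$ are real, then $|P(x+it)|\ge|P(x)|$.

## 3. An inequality for compositions

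**3.1 ASSUMPTION.** In this section $V$ is a real trigonometric polynomial of degree $N\ge1$ with $\|V\|\le1$. It has $2N$ real zeros in a period, counted with multiplicity.

Let $\mathbb H$ be the upper half-plane. The map in the next lemma is of the kind studied in the theory of comb domains [see Eremenko and Yuditskii (2012)]. Dubinin (2012) surveys uses of such maps in polynomial inequalities.

**3.2 LEMMA.** *The function $\log V$ is univalent in $\mathbb H$. There is an analytic $\varphi:\mathbb H\to\mathbb H$ with $V(\varphi(z))=\cos Nz$ such that $\varphi(z)-z$ is $2\pi$-periodic and stays bounded as $\operatorname{Im}z\to\infty$.*

PROOF. Summing over the zeros $\alpha$ in a period, we have $V'(w)/V(w)=\frac12\sum\cot\frac{w-\alpha}2$. This has negative imaginary part in the convex set $\mathbb H$. Hence $\log V$ is univalent there and $V'\ne0$.

Let $\Omega=\{w\in\mathbb H:V(w)\notin[-1,1]\}$. Since $V(\mathbb R)\subset[-1,1]$ and $|V|\to\infty$ as $\operatorname{Im}w\to\infty$, the map $V:\Omega/2\pi\mathbb Z\to\mathbb C\setminus[-1,1]$ is proper. Being a local homeomorphism, it is a covering.

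For large imaginary parts write $V(w)=p_1(e^{iw})^{-N}$ and $\cos Nz=p_2(e^{iz})^{-N}$, where $p_1,p_2$ are analytic with simple zeros at $0$. The equation $e^{i\varphi(z)}=p_1^{-1}(p_2(e^{iz}))$ defines the required $\varphi$ for large $\operatorname{Im}z$. As $\cos Nz$ omits $[-1,1]$ on the simply connected set $\mathbb H$, this $\varphi$ continues to $\mathbb H$ with values in $\Omega$. □

**3.3 THEOREM.** *Under Assumption* 3.1, *for every real polynomial $\Phi$ and every integer $m\ge1$,*

$$\|(\Phi\circ V)^{(m)}\|\le N^m\|(\Phi\circ\cos)^{(m)}\|.\tag{3.3.1}$$

PROOF. For $m=1$ use the Bernstein–Szegő inequality $V'^2\le N^2(1-V^2)$. Let $m\ge2$ and fix a real $\theta$.

The function $1/(\varphi(z)-\theta)$ maps $\mathbb H$ into the lower half-plane and is asymptotic to $1/z$ as $z\to i\infty$. By Nevanlinna's representation it equals $\int(z-t)^{-1}\nu_1(dt)$ for a probability measure $\nu_1$ on $\mathbb R$, an Aleksandrov–Clark measure of $\varphi$. By the Hermite–Genocchi formula, $\prod_{i=1}^m(z-t_i)^{-1}$ is the mean of $(z-\sum s_it_i)^{-m}$ over the simplex $s_i\ge0$, $\sum s_i=1$. Taking the $t_i$ independent with law $\nu_1$, we get a probability measure $\nu_m$ with

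$$(\varphi(z)-\theta)^{-m}=\int(z-t)^{-m}\nu_m(dt).\tag{3.3.2}$$

For a real trigonometric polynomial $F$ and real $t$, Cauchy's formula in a strip gives

$$F^{(m)}(t)=-\frac{(m-1)!}\pi\operatorname{Im}\int_{\mathbb R+i}\frac{F'(z)}{(z-t)^m}\,dz.\tag{3.3.3}$$

The integral converges absolutely, and the path may be replaced by the periodic curve $\varphi(\mathbb R+i)$. Use that path for $\Phi\circ V$ and set $F(z)=\Phi(\cos Nz)=(\Phi\circ V)(\varphi(z))$. By (3.3.2) and (3.3.3),

$$(\Phi\circ V)^{(m)}(\theta)=-\frac{(m-1)!}\pi\operatorname{Im}\int_{\mathbb R+i}\frac{F'(z)\,dz}{(\varphi(z)-\theta)^m}=\int F^{(m)}\,d\nu_m .$$

This implies (3.3.1). □

**3.4 COROLLARY.** *There are a real trigonometric polynomial $g$ and a number $K'\ge K_r-1/N$ such that $\|g^{(r)}\|\le1$, $\|g^{(i)}\|\le CN^{i-r}$ for $0\le i<r$, and*

$$g(\alpha)=K'N^{-r-1}V'(\alpha)\quad\text{at every zero }\alpha\text{ of }V.$$

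PROOF. The Euler spline

$$F(t)=\frac4\pi\sum_{i\ge0}(-1)^{ir}\frac{\cos(2i+1)t}{(2i+1)^{r+2}}$$

has $|F^{(r+1)}|=1$ almost everywhere, bounded lower derivatives, and $F'(\pi/2)=-K_r$. Its Fejér means obey the same derivative bounds and have the form $\Phi\circ\cos$, with $\Phi'(0)\to K_r$. Take a mean of high order, set $g=N^{-r-1}(\Phi\circ V)'$ and apply Theorem 3.3. □

The corollary will control the bias, and the next lemma the variance.

**3.5 LEMMA.** *If $\alpha<\beta$ are simple zeros of $V$ with $p-1$ zeros between them, counted with multiplicity, then*

$$|V'(\alpha)V'(\beta)|(\beta-\alpha)^2\le p^2\pi^2.$$

PROOF. Use the branch $\log\cos Nz=(\log V)(\varphi(z))$. On the real line, $\arg V$ and $\arg\cos Nz$ are step functions with values in $\pi\mathbb Z$. At each zero they fall by $\pi$ times the multiplicity. Let $\alpha_0,\beta_0$ be the zeros of $\cos Nz$ at which its argument makes the same steps as $\arg V$ does at $\alpha,\beta$. Then $\beta_0-\alpha_0=p\pi/N$.

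Near $\alpha_0$, the equation $V(\psi(z))=\cos Nz$ has an analytic solution with $\psi(\alpha_0)=\alpha$. It is real on the real line, and $\psi'(\alpha_0)=N/|V'(\alpha)|$. Comparing boundary values shows that $(\log V)(\psi(z))=\log\cos Nz$ in a small upper half-disc. By univalence, $\psi=\varphi$ there. The same holds at $\beta_0$.

Now apply the Schwarz–Pick inequality

$$\frac{|\varphi(z)-\varphi(w)|^2}{\operatorname{Im}\varphi(z)\operatorname{Im}\varphi(w)}\le\frac{|z-w|^2}{\operatorname{Im}z\operatorname{Im}w}$$

at $z=\alpha_0+it$ and $w=\beta_0+it$, and let $t\downarrow0$. □

## 4. Lower bounds at a point

By Peano's theorem, $f(y)-\mathscr If(y)=\int f^{(r)}(\xi)\kappa_y(\xi)\,d\xi$ for an integrable kernel $\kappa_y$. Set $\mu_y(d\xi)=k^r|\kappa_y(\xi)|\,d\xi$. Then

$$k^r|f(y)-\mathscr If(y)|\le\int|f^{(r)}|\,d\mu_y,\qquad k^r\Delta(X)=\sup_y\mu_y[-1,1].$$

**4.1 ASSUMPTION.** Throughout this section, $\Delta(X)\le k^{-r}L^2$.

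Nodes that violate the assumption will be easy to dispose of.

**4.2 LEMMA.** *Let $z=x+it$ with $|x|\le1/2$ and $1/k\le t\le1$. For every $y\in[-1,1]$,*

$$|\omega(y)|e^{kG(z)}\le C|\omega(z)|\int\frac{|z-y|}{|z-\xi|}\,\mu_y(d\xi).\tag{4.2.1}$$

*Moreover,*

$$k^{-2}\|\omega\|e^{kG(z)}\le|\omega(z)|\le\|\omega\|e^{kG(z)}.\tag{4.2.2}$$

PROOF. Let $p(\xi)=(1-\xi^2)^rT_{k-2r}(\xi)$. For $i\le r$, Bernstein's inequality $|T_m^{(i)}(\xi)|\le Cm^i(1-\xi^2)^{-i/2}$ gives $\|p^{(i)}\|\le Ck^i$. By Section 2.4, $|p(z)|\ge ce^{kG(z)}$.

The function $f(\xi)=p(\xi)/(z-\xi)$ differs from $p(z)/(z-\xi)$ by a member of $\mathscr P_k$. Therefore

$$f(y)-\mathscr If(y)=\frac{p(z)\omega(y)}{\omega(z)(z-y)}.$$

Since $|f^{(r)}(\xi)|\le Ck^r/|z-\xi|$, we obtain (4.2.1). The integral there is at most $CkL^2$, so taking $|\omega(y)|=\|\omega\|$ gives the left half of (4.2.2). The right half is Bernstein's bound. □

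**4.3 LEMMA.** *If $|x|\le1/2$ and $L^2/k\le h\le L^{-1/2}$, then $[x-h,x+h]$ contains at least $ckh$ nodes.*

PROOF. Let $v(t)=\log|\omega(x+it)|$ and take $t=h/5$. By (4.2.2) and (2.4.1),

$$4v(2t)-3v(t)-v(4t)=kt(1-x^2)^{-1/2}+O(L+kt^2)\ge kt/2 .$$

With $s_j=(x_j-x)^2/t^2$, the left-hand side equals

$$\frac12\sum_j\log\frac{(4+s_j)^4}{(1+s_j)^3(16+s_j)} .$$

The summands are bounded above, and they are negative when $s_j\ge25$. □

**4.4.** *Peaks.* A *multiplier* is a nonzero polynomial $Q$ of degree at most $k/L$ that is nonnegative on $[-1,1]$ and has all its zeros in $[-1,1]$. A *peak* for $Q$ is a point $y$ at which $|Q\omega|$ attains its maximum on $[-1,1]$.

Given a peak, set $P=Q\omega/(Q(y)\omega(y))$. Then

$$P'(x_j)l_j(y)=\frac{Q(x_j)}{Q(y)(y-x_j)}.\tag{4.4.1}$$

The function $V(\theta)=P(\cos\theta)$ satisfies Assumption 3.1 with $k\le N\le k(1+1/L)$. Take $g$ from Corollary 3.4 and set $u(x)=g(\arccos x)$. By (4.4.1), there is a number $K\ge K_r(1-C/L)$ such that

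$$k^ru(x_j)l_j(y)=\frac Kk\,\frac{(1-x_j^2)^{1/2}\,Q(x_j)}{Q(y)(x_j-y)}\quad\text{for all }j.\tag{4.4.2}$$

For $|x|\le1/2$ the chain rule gives

$$|u^{(r)}(x)|\le1+C(x^2+1/k),\qquad |u^{(i)}(x)|\le Ck^{i-r}\quad(0\le i<r).\tag{4.4.3}$$

We say that the peak has *range* $\delta$ if $|y|\le1/4$, $L^5/k\le\delta\le c_0$ and

$$Q(x)\ge Q(y)(1-|x-y|/\delta)\quad\text{for }|x-y|\le\delta.\tag{4.4.4}$$

Here $c_0\le1/4$ is a small constant, depending only on $r$, that is fixed in the next proof.

**4.5 THEOREM.** *Under Assumption* 4.1, *let $y$ be a peak with range $\delta$, and let $I=[y-\delta,y+\delta]$. Then:*

(i) *There is an $f\in B^{(r)}(1)$, vanishing at $y$ and outside $I$, with*
$$k^r\mathscr If(y)\ge\gamma\log(k\delta)-C(Ly^2+\log L).$$

(ii) $\mu_y(I)\ge\gamma\log(k\delta)-C(1+Ly^2)$.

(iii) $\sum_{x_j\in I}l_j(y)^2\ge1-o(1)$, *uniformly as $k\to\infty$.*

PROOF. Set $d_j=|x_j-y|$ and $\ell(t,d)=\frac12\log(1+t^2/d^2)$, and define

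$$U(t)=\log\Big|\frac{\omega(y+it)}{\omega(y)}\Big|=\sum_j\ell(t,d_j),\qquad H=2+\int\frac{\mu_y(d\xi)}{1+k|\xi-y|}.$$

For $1/k\le t\le\delta$,

$$kt-kt^3-\log(CktH)\le U(t)\le Ckt.\tag{4.5.1}$$

The lower bound follows from (4.2.1) and (2.4.1). The upper bound follows from Bernstein's bound for $P$, because $|Q(y+it)|\ge Q(y)$.

*A sum over the nodes.* Let $C_0\le\tau\le k\delta$, where $C_0\ge1$ is fixed below. Put $\eta=\tau/k$ and $h(d)=(1-\eta/d-d/\delta)_+$. We claim that for every $d>0$,

$$\int_\eta^\delta\ell(t,d)\frac{dt}{t^2}\le\frac{\pi h(d)^{r+3}}{2d}+C\frac{\ell(\eta,d)}\eta+C\frac{\ell(\delta,d)}\delta.\tag{4.5.2}$$

If $\eta\le d\le\delta$, this holds because the integral over $(0,\infty)$ equals $\pi/(2d)$ and $1-h^{r+3}\le(r+3)(\eta/d+d/\delta)$. If $d<\eta$, use $\ell(t,d)\le\ell(\eta,d)+\log(t/\eta)$. If $d>\delta$, the left-hand side is at most $\delta/(2d^2)$.

Sum (4.5.2) over $d=d_j$ and use both halves of (4.5.1). The result is

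$$\sum_j\frac{h(d_j)^{r+3}}{d_j}\ge\frac{2k}\pi\Big(\log\frac{k\delta}\tau-C\log H\Big).\tag{4.5.3}$$

*A test function.* Let $\chi(x)=\operatorname{sgn}(x-y)\,h(|x-y|)^{r+1}$, with $\chi(y)=0$. This function has $r$ continuous derivatives. Where $h>0$ we have $|h^{(i)}|\le C(1-h)\eta^{-i}$, and hence $|\chi^{(i)}|\le C(1-h)\eta^{-i}$, for $1\le i\le r$. There we also have $x^2\le2y^2+2\delta^2(1-h)$. By (4.4.3),

$$|(\chi u)^{(r)}|\le h+C(y^2+1/k)+C(\delta^2+1/\tau)(1-h).$$

Choose $c_0$ and $C_0$ so that the coefficient of $1-h$ is at most $1$. Then $f_\tau=\chi u/(1+C(y^2+1/k))$ belongs to $B^{(r)}(1)$. It vanishes unless $\eta\le|x-y|\le\delta$.

Where $h>0$ we have $Q(x)/Q(y)\ge h$ and $(1-x^2)^{1/2}\ge(1-2y^2)h$. Since $0\le\log(k\delta/\tau)\le L$, relations (4.4.2) and (4.5.3) yield

$$k^r\mathscr If_\tau(y)\ge\gamma\log(k\delta/\tau)-C(Ly^2+\log H).\tag{4.5.4}$$

Taking $\tau=C_0$ proves (i), because $H\le2+L^2$.

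*Proof of* (ii). A large $H$ forces $\mu_y$ to have much mass near $y$, and this compensates for the loss in (4.5.4). Let $m(\tau)=\mu_y\{\xi:k|\xi-y|<\tau\}$. Then

$$H=\int_0^\infty\frac{2+m(\tau)}{(1+\tau)^2}\,d\tau .$$

Since $\int_0^\infty(1+\tau)^{-3/2}d\tau=2$, some $\tau_0$ satisfies $2+m(\tau_0)\ge\frac12H\sqrt{1+\tau_0}$. For $\tau=\max(\tau_0,C_0)$ we get $2+m(\tau)\ge cH\sqrt\tau$. As $m\le L^2$, it follows that $\tau\le CL^4\le k\delta$.

The function $f_\tau$ vanishes on the interval that defines $m(\tau)$. Thus

$$\mu_y(I)\ge m(\tau)+k^r\mathscr If_\tau(y)\ge\gamma\log(k\delta)-CLy^2+\big[cH\sqrt\tau-2-\gamma\log\tau-C\log H\big].$$

The bracket is bounded below, which proves (ii).

*Proof of* (iii). By Lemma 4.3, each side of $y$ has at least $cL^2$ nodes within distance $2L^2/k$. In this neighborhood $Q/Q(y)\ge1-2L^{-3}$, so the zeros of $P$ there are exactly the nodes, and they are simple.

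For $j\le cL^2$, let $x_+$ and $x_-$ be the $j$th nodes to the right and to the left of $y$, with Lagrange polynomials $l_+$ and $l_-$. After the substitution $x=\cos\theta$, Lemma 3.5 gives

$$|P'(x_+)P'(x_-)|(x_+-x_-)^2\le(1+o(1))(2j-1)^2\pi^2 .$$

By (4.4.1) and $(x_+-y)(y-x_-)\le(x_+-x_-)^2/4$,

$$l_+(y)^2+l_-(y)^2\ge2|l_+(y)l_-(y)|\ge\frac{8-o(1)}{\pi^2(2j-1)^2},$$

uniformly in $j$. Now sum, using $\sum_{j\ge1}(2j-1)^{-2}=\pi^2/8$. □

## 5. The best nodes for exact data

**5.1 THEOREM.** *Let $X^*$ be the set of zeros of $T_k+(1-L^{-1/2})T_{k-2}$. For all large $k$:*

(i) *Every set $X$ of $k$ nodes satisfies $k^r\Delta(X)\ge\gamma(L-\frac12\log L)-C$.*

(ii) *$X^*$ consists of $k$ points of $(-1,1)$, and $k^r\Delta(X^*)\le\gamma(L-\frac12\log L)+C$.*

(iii) *For $X=X^C$ and for $X=X^E$, $|k^r\Delta(X)-\gamma L|\le C$.*

PROOF. Write $\beta=L^{-1/2}$.

(i) We may suppose that Assumption 4.1 holds. Let $y$ be a peak for $Q=(1-x^2)^{\lceil L\rceil}$, and let $w=|y|/\beta$.

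Suppose first that $w\ge3$. Fix a smooth $\chi_0$ with values in $[0,1]$, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $[-1,1]$. By (4.4.3), $f(x)=\frac12\chi_0(x/\beta)u(x)$ belongs to $B^{(r)}(1)$, and $f(y)=0$. By (4.4.2), the nonzero terms of $\mathscr If(y)$ all have the same sign. The interval $[-\beta/2,\beta/2]$ contains at least $ck\beta$ nodes by Lemma 4.3. At each of them $Q(x_j)/Q(y)\ge ce^{w^2}$ and $|x_j-y|\le2w\beta$. Hence

$$\mu_y[-\beta,\beta]\ge ce^{w^2}/w\qquad\text{if }w\ge3.\tag{5.1.1}$$

In particular, $w\le\log L$ in all cases.

Let $\delta=\beta/(3+3w)$. For $|x-y|\le\delta$ we have $|(\log Q)'(x)|\le3L|x|\le1/\delta$, so $y$ has range $\delta$. Theorem 4.5(ii) gives

$$\mu_y[y-\delta,y+\delta]\ge\gamma(L-\tfrac12\log L)-C(1+w^2).\tag{5.1.2}$$

This suffices if $w<3$. If $w\ge3$, the intervals in (5.1.1) and (5.1.2) are disjoint. We add the two bounds and note that $ce^{w^2}/w-Cw^2$ is bounded below.

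(ii) Write $1+(1-\beta)e^{-2i\theta}=A(\theta)e^{i\psi(\theta)}$ with $A>0$ and $|\psi|<\pi/2$, and let $\phi=k\theta+\psi$. Then

$$\omega(\cos\theta)=A\cos\phi,\qquad A^2=\beta^2+4(1-\beta)\cos^2\theta,\qquad |\psi'|,\ |(\log A)'|\le2/\beta .$$

The function $\phi$ increases from $0$ to $k\pi$ on $[0,\pi]$, which proves the first claim. The $2k$ zeros $\alpha$ of $\cos\phi$ on the circle have spacings $(\pi/k)(1+O(\sqrt L/k))$.

Fix $x=\cos\theta$, put $w=|x|/\beta$, and let $d_\alpha$ be the distance from $\alpha$ to $\theta$ on the circle. We have $|\omega'(\cos\alpha)|=A(\alpha)\phi'(\alpha)/|\sin\alpha|$. So (2.2.2) gives

$$S:=\sum_j\frac{|l_j(x)|}{W(x_j)}\le\sum_\alpha\frac{A(\theta)\,|\cos\phi(\theta)|}{A(\alpha)W(\cos\alpha)\,\phi'(\alpha)\,d_\alpha}.$$

For $d_\alpha\le\beta$,

$$\frac{A(\theta)W(x)}{A(\alpha)W(\cos\alpha)}\le1+\frac{Cd_\alpha}\beta,\qquad |\cos\phi(\theta)|\le\min(1,Ckd_\alpha).$$

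These terms therefore contribute at most

$$\frac{2\log(k\beta)}{\pi W(x)}+C\le\frac2\pi\log(k\beta)-cw^2+C .$$

By the Cauchy–Schwarz inequality, the other terms contribute at most

$$CA(\theta)\Big(\frac1k\sum_\alpha A(\alpha)^{-2}\Big)^{1/2}\Big(\frac1k\sum_{d_\alpha>\beta}d_\alpha^{-2}\Big)^{1/2}\le\frac{CA(\theta)}\beta\le C(1+w).$$

Thus $S\le(2/\pi)\log(k\beta)+C$. With $p$ from Lemma 2.3, the identity $f-\mathscr If=(f-p)-\mathscr I(f-p)$ gives

$$|f(x)-\mathscr If(x)|\le K_rk^{-r}(1+CL/k)(1+S),$$

and (ii) follows.

(iii) For $X^C$, the upper bound follows from Lemma 2.3 and $\sum|l_j|\le(2/\pi)L+1$. For the lower bound take $Q=1$. An extremal point of $T_k$ nearest to $0$ is a peak with range $c_0$, and Theorem 4.5(ii) applies. Section 2.2 transfers both bounds to $X^E$. □

**5.2 REMARK.** The second term has a simple source. Chebyshev points are sparsest at the center of the interval, so smooth functions are hardest to interpolate there. The nodal polynomial of $X^*$ is small on a central window of width $L^{-1/2}$, which shields that window from distant nodes. Elsewhere the nodes are dense enough to absorb the cost.

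## 6. The risk for a given number of nodes

**6.1.** *The estimate.* Let $\varepsilon_1,\dots,\varepsilon_k$ be independent normal $(0,\sigma^2)$ random variables. Define

$$Y=\sum_j(f(x_j)+\varepsilon_j)l_j,\qquad \mathscr R(X)=\sup_{f\in B^{(r)}(M)}E\|Y-f\| .$$

The scales of the bias and of the random error are

$$b=\gamma Mk^{-r}L,\qquad s=\sigma\sqrt{2L}.$$

They combine through the function

$$\Psi(b,s)=\max_{0\le a\le1}\big(ab+s\sqrt{1-a}\big)=\begin{cases}s,&b\le s/2,\\ b+s^2/(4b),&b\ge s/2.\end{cases}\tag{6.1.1}$$

We first show that the bias cannot be large at many points. The argument is Zygmund's proof of the exponential integrability of conjugate functions [Zygmund (1959), Chapter VII].

**6.2 LEMMA.** *Let $X=X^C$, $\|e\|\le1$ and $0<\lambda<\pi/2$. For a positive integer $q$, let $t_i=(i-\frac12)\pi/(qk)$, $i=1,\dots,qk$. Then*

$$\sum_i\exp\big(\lambda|\mathscr Ie(\cos t_i)|\big)\le Cqk/\cos\lambda .$$

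PROOF. By (2.2.1) and (2.2.2),

$$\mathscr Ie(\cos\theta)=\frac{\cos k\theta}{2k}\sum_\alpha e_\alpha\cot\frac{\theta-\alpha}2,$$

where $\alpha$ runs over the points $\pm\theta_j$ and $|e_\alpha|\le1$. Consider the step function equal to $e_\alpha$ on the arc of length $\pi/k$ centered at $\alpha$. Let $v$ be its Poisson integral and $\tilde v$ the harmonic conjugate with $\tilde v(0)=0$.

At radius $1-1/k$ and angle $\xi\in[-\pi,\pi]$, the conjugate Poisson kernel is $O(k)$ and differs from $\cot(\xi/2)$ by $O(k^{-2}|\xi|^{-3})$. Hence, for $|t-\theta|\le\pi/k$,

$$|\mathscr Ie(\cos\theta)|\le|\tilde v((1-1/k)e^{it})|+C.\tag{6.2.1}$$

Indeed, the points $\alpha$ within $10/k$ of $\theta$ contribute $O(1)$ to both expressions. A point at a larger distance $d$ contributes a discrepancy $O((kd)^{-2})$, and these discrepancies have a bounded sum.

The harmonic function $\operatorname{Re}\cos\lambda(v+i\tilde v)=\cos\lambda v\,\cosh\lambda\tilde v$ has mean at most $1$ on circles about $0$. Since $|v|\le1$, the mean of $e^{\lambda|\tilde v|}$ is at most $2/\cos\lambda$. Exponentiate (6.2.1) and integrate over the cells of the grid. □

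**6.3 THEOREM.** *As $k\to\infty$, uniformly in $M>0$ and $\sigma>0$,*

$$\inf_{|X|=k}\mathscr R(X)\sim\mathscr R(X^C)\sim\mathscr R(X^E)\sim\Psi(b,s).$$

PROOF. *Upper bound.* By Section 2.2 it is enough to treat $X^C$. Lemma 2.3 gives $f=p+e$ with $p\in\mathscr P_k$ and

$$\|e\|\le D:=K_rMk^{-r}(1+CL/k)\sim\pi b/(2L).$$

With $Z=\sum\varepsilon_jl_j$, we have $\|Y-f\|\le D+\|\mathscr Ie+Z\|$.

Fix $q\ge3$. By Bernstein's inequality, the last norm is at most $(1-\pi/2q)^{-1}$ times the maximum over the points $\cos t_i$ of Lemma 6.2. By (2.2.1), the variance of $Z$ exceeds $(1+1/q)\sigma^2$ at no more than $Cq^2$ of these points, and it never exceeds $2\sigma^2$. Replacing $Z$ by $0$ at the exceptional points changes the expected maximum by at most $Cq^2\sigma$.

Let $b_1=\max(b,s/2)$ and $\lambda=(1-2/q)L/b_1$. Then $\lambda D\le(1-1/q)\pi/2$ for large $k$. By Jensen's inequality and Lemma 6.2, the expectation of the modified maximum is at most

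$$\frac1\lambda\log\Big(2\exp\big((1+1/q)\lambda^2\sigma^2/2\big)\sum_i\exp\big(\lambda|\mathscr Ie(\cos t_i)|\big)\Big)\le\frac{(1+o(1))\,b_1}{1-2/q}+\Big(1+\frac1q\Big)\frac{s^2}{4b_1}.$$

Here $b_1+s^2/(4b_1)=\Psi(b,s)$, while $D=o(b)$ and $\sigma=o(s)$. Let $k\to\infty$ and then $q\to\infty$.

*Lower bound.* Jensen's inequality and evaluation at the nodes give

$$\mathscr R(X)\ge M\Delta(X),\qquad \mathscr R(X)\ge E\max_j|\varepsilon_j|.\tag{6.3.1}$$

The last expectation is asymptotic to $s$. If Assumption 4.1 fails, then also $\mathscr R(X)\ge bL/\gamma$, and so $\Psi\le b+s\le(1+o(1))\mathscr R(X)$. We may therefore suppose that the assumption holds.

Fix $a\in(0,1)$. We shall find about $k^{1-a}$ points at which the bias can be made about $ab$ simultaneously. Let $J=\lfloor k^{1-a}\rfloor$ and $m=\lceil L\rceil$. For a zero $x_0$ of $T_J$ with $|x_0|\le L^{-1/2}$, set

$$S(x)=\frac{T_J(x)}{T_J'(x_0)(x-x_0)},\qquad Q=S^{2m}.$$

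Then $Q$ is a multiplier. Also $S(x_0)=1$, $|S(x)|\le1/(J|x-x_0|)$, and $\|S\|\le\sqrt2$ by (2.2.1).

Let $y$ be a peak for $Q$. At $z=x_0+i/k$, (4.2.2) and Section 2.4 give

$$k^{-2}\|\omega\|\le|Q(z)\omega(z)|\le C\|Q\omega\|\le CQ(y)\|\omega\|.$$

Thus $Q(y)\ge k^{-3}$, so $|S(y)|\ge e^{-3/2}>1/5$ and $|y-x_0|<5/J$. Since $|S'|\le2J$ on $[-\frac12,\frac12]$, we have $Q(x)/Q(y)\ge1-20mJ|x-y|$ for $|x-y|\le1/(10J)$. Hence $y$ has range $\delta=1/(JL^2)$. Moreover, $Ly^2\le4$ and $\log(k\delta)\sim aL$.

Use every fifth such zero $x_0$. This gives peaks $y_1,\dots,y_\nu$ with disjoint intervals $I_i=[y_i-\delta,y_i+\delta]$, and $\log\nu\sim(1-a)L$. Let $f_i$ be the functions of Theorem 4.5(i), and set

$$Z_i=M\mathscr If_i(y_i)+\sum_{x_j\in I_i}\varepsilon_jl_j(y_i).$$

The $Z_i$ are independent and normal. By Theorem 4.5(i) and (iii), their means are at least $(a-o(1))b$ and their variances at least $(1-o(1))\sigma^2$. Hence

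$$E\max_iZ_i\ge(1-o(1))\big(ab+s\sqrt{1-a}\big).\tag{6.3.2}$$

It remains to remove the interaction between the intervals. Let $\zeta_0,\dots,\zeta_\nu$ be independent random signs, independent of the errors. Take $f=M\sum_{i\ge1}\zeta_if_i$, which lies in $B^{(r)}(M)$. Replace $\varepsilon_j$ by $\zeta_i\varepsilon_j$ if $x_j\in I_i$, and by $\zeta_0\varepsilon_j$ if $x_j$ lies in no $I_i$. Given the signs, the law of the errors is unchanged. Averaging over the signs alone, we have for every $i$

$$E_\zeta\|Y-f\|\ge E_\zeta\big[\zeta_i(Y-f)(y_i)\big]=Z_i .$$

Thus $\mathscr R(X)\ge E\max_iZ_i$. Applying (6.3.2) on finer and finer finite grids of values of $a$ gives the uniform lower bound. □

## 7. The choice of the number of nodes

**7.1.** *Designs.* A design with $n$ observations consists of any number $k\ge1$ of nodes and of positive numbers $n_1,\dots,n_k$ with sum $n$. Its risk is defined as in Section 6.1, with independent normal $(0,1/n_j)$ errors $\varepsilon_j$. Equal replication, $n_j=n/k$, is the model of Fabian (1988), Assumption 3.1. For fixed $M>0$, set

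$$\rho_n=\left[\gamma M\Big(\frac2n\Big)^r\Big(\frac{\log n}{2r+1}\Big)^{r+1}\right]^{1/(2r+1)},\qquad \Gamma_r=\frac{2r+1}{r+1}\Big(\frac{r+1}{4r}\Big)^{r/(2r+1)}.$$

**7.2 THEOREM.** *Let $n\to\infty$ with $r$ and $M$ fixed.*

(i) *The infimum of the risk over all designs with equal replication is asymptotic to $\Gamma_r\rho_n$. This value is attained asymptotically by $X^C$ and by $X^E$ when*

$$k\sim\left[\frac{2r\gamma^2M^2\,n\log n}{(r+1)(2r+1)}\right]^{1/(2r+1)}.\tag{7.2.1}$$

(ii) *The infimum over all designs lies between $(1-o(1))\rho_n$ and $(1+o(1))\Gamma_r\rho_n$.*

PROOF. We have $\Delta(X)\ge ck^{-r}$ for all $k\ge1$. For large $k$ this follows from Theorem 5.1. For bounded $k$, use the distance of $\sin x$ from $\mathscr P_k$. Relation (6.3.1) holds for all designs, so those with $k\le n^{1/(2r+1)}/\log n$ have risk of larger order than $\rho_n$.

For the remaining $k$, define $b$ and $s$ with $\sigma^2=k/n$. Then

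$$bs^{2r}=\gamma M(2/n)^rL^{r+1}\ge(1-o(1))\rho_n^{2r+1}.\tag{7.2.2}$$

Take $a=1/(r+1)$ in (6.1.1), split the second term into $2r$ equal parts, and compare the arithmetic and geometric means. This gives

$$\Psi(b,s)\ge\frac b{r+1}+s\sqrt{\frac r{r+1}}\ge\Gamma_r(bs^{2r})^{1/(2r+1)},$$

with equality throughout when $s^2=4rb^2/(r+1)$. Under (7.2.1), this relation and equality in (7.2.2) both hold asymptotically. Theorem 6.3 now proves (i).

In an arbitrary design, at least $k/(L+1)$ nodes have $n_j\le(1+1/L)n/k$. Hence $E\max_j|\varepsilon_j|\ge(1-o(1))s$. By (6.3.1) and Theorem 5.1(i), the risk is at least $(1-o(1))\max(b,s)$. Together with (7.2.2) and (i), this proves (ii). □

**7.3 REMARK.** If $k$ is of order $(n/\log n)^{1/(2r+1)}$, as in Theorem 3.7(ii) of Fabian (1988), then $s=o(b)$. Theorem 6.3 shows that the full factor $\log n$ in his bound is then really incurred. Increasing $k$ to (7.2.1) reduces the factor to order $(\log n)^{1/(2r+1)}$. By Theorem 7.2(ii), no choice of nodes or replications reduces its order further.

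**7.4 REMARK.** Two constants are left undetermined. One is the bounded term in (1.1), so Theorem 5.1 does not say for which $k$ the nodes $X^*$ begin to outperform $X^E$. The other is the exact constant under unequal replication. Table 1 shows that the possible gain there is small.

TABLE 1
*The bound $\Gamma_r$ for the asymptotic factor gained by unequal replication*

| $r$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\Gamma_r$ | 1.191 | 1.126 | 1.093 | 1.073 |
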